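# Learning-augmented $k$-Means Clustering at and beyond the Cluster-wise Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Euclidean $k$-means when each of the $m$ input points in $\mathbb R^d$ carries a predicted cluster label, and every label has false positive and false negative rate at most $\alpha<1/2$. The best previous approximation factor, due to Nguyen, Chaturvedi and Nguyen, is $1+5\alpha+O(\alpha^2)$ and takes $O(md\log m)$ time.

We first obtain the factor $1/(1-2\alpha)$ deterministically in $O(md)$ time. For every $\alpha$, this is exactly the best possible for algorithms that compute each center from its own predicted cluster. Our main result goes below this barrier: by choosing the centers jointly, a deterministic polynomial-time algorithm achieves the factor $1+\frac{(4+2\alpha+\epsilon)\alpha}{3(1-2\alpha)}$, which is about $1+\frac43\alpha$ for small $\alpha$. We also show that, for an absolute constant $c_0>0$, the factor $1+c_0\alpha$ cannot be achieved in polynomial time unless $\mathrm P=\mathrm{NP}$.

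## 1 Introduction

The input to $k$-means clustering is a multiset $P$ of $m$ points in $\mathbb R^d$. The task is to find centers $C=\{c_1,\dots,c_k\}\subset\mathbb R^d$ minimizing
$$\operatorname{cost}(P,C)=\sum_{p\in P}\min_{i\in[k]}\|p-c_i\|^2 .$$
We write $\mathrm{OPT}$ for the minimum. The problem is APX-hard (Awasthi et al., 2015), and recent work achieves the approximation factor $3+\ln 2+\epsilon$ (Anand et al., 2026).

Ergun et al. (2022) showed that side information allows factors close to $1$. In their *learning-augmented* model, a predictor supplies a partition $P=P_1\cup\dots\cup P_k$. It has *error rate* $\alpha$ if some optimal partition $P=P_1^*\cup\dots\cup P_k^*$ satisfies
$$|P_i\cap P_i^*|\ge(1-\alpha)\max(|P_i|,|P_i^*|)\qquad\text{for all }i\in[k].\tag{1}$$
They obtained the factor $1+20\alpha$ for $\alpha<1/7$ and sufficiently large clusters. Nguyen et al. (2023) removed the size assumption and obtained the factor $1+\frac{5\alpha-2\alpha^2}{(1-2\alpha)(1-\alpha)}$ for all $\alpha<1/2$. To our knowledge, this factor has not been improved since.

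Both algorithms are *cluster-wise*: they compute the $i$-th center from $P_i$ alone, as a robust estimate of the mean of $P_i^*$. Such an estimate never sees the false negatives $P_i^*\setminus P_i$, although these points are in the input under other labels. This suggests a question.

*What is the best factor that a cluster-wise algorithm can achieve, and can a polynomial-time algorithm do better by choosing the centers jointly?*

### 1.1 Our Contributions

We answer both parts of the question. Table 1 summarizes the results.

For cluster-wise algorithms the answer is exactly $1/(1-2\alpha)$. The coordinate-wise trimmed mean attains this factor in $O(md)$ time (Theorem 5). No cluster-wise algorithm does better, whatever its running time (Theorem 13).

Our main result (Theorem 11) is a deterministic polynomial-time algorithm whose factor is strictly below $1/(1-2\alpha)$ for every $\alpha\in(0,1/2)$. It corrects the trimmed means by rounding a linear program. Compared with Nguyen et al. (2023), the first-order coefficient of $\alpha$ drops from $5$ to $4/3+\epsilon$. In the range $\alpha\le1/7$, their factor $1+7.7\alpha$ becomes $1+(2+\epsilon)\alpha$.

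This gain also needs a different kind of analysis. Earlier proofs bound $\sum_i\operatorname{cost}(P_i^*,c_i)$, and no algorithm can guarantee a factor below $1/(1-2\alpha)$ for that quantity (Theorem 14).

**Dependence on $\alpha$.** Theorem 15 rules out the factor $1+c_0\alpha$ in polynomial time unless $\mathrm P=\mathrm{NP}$. Under that assumption, the best polynomial-time factor is therefore $1+\Theta(\alpha)$ as $\alpha\to0$. We do not determine the optimal coefficient, which lies between $c_0$ and $4/3$.

Like the earlier factors, ours diverge as $\alpha\to1/2$. The factor of Theorem 11 stays below $3+\ln2$ for $\alpha\le0.38$ and small $\epsilon$, whereas that of Nguyen et al. (2023) already exceeds it at $\alpha=0.24$.

| Work | Approx. factor | Label error range | Time |
|---|---|---|---|
| Ergun et al. (2022) | $1+20\alpha$ | $\big(\frac{10\log m}{\sqrt m},\frac17\big)$ | $O(md\log m)$ |
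| Nguyen et al. (2023) | $1+\frac{5\alpha-2\alpha^2}{(1-2\alpha)(1-\alpha)}$ | $[0,\frac12)$ | $O(md\log m)$ |
| Algorithm 1 | $1+\frac{2\alpha}{1-2\alpha}$ | $[0,\frac12)$ | $O(md)$ |
| Algorithm 2 | $1+\frac{(4+2\alpha+\epsilon)\alpha}{3(1-2\alpha)}$ | $(0,\frac12)$ | polynomial |
| Lower bound, cluster-wise | $1+\frac{2\alpha}{1-2\alpha}$ | $(0,\frac12)$ | any |
| Lower bound, if $\mathrm P\ne\mathrm{NP}$ | $1+c_0\alpha$ | $(0,\frac12)$ | polynomial |

*Table 1: Bounds for learning-augmented Euclidean $k$-means.*

### 1.2 Related Work

Huang et al. (2025) use sampling to speed up the coordinate-wise approach while keeping a similar approximation factor. Cheng et al. (2026) give sampling-based algorithms, mainly for $k$-medians, a problem we do not treat here. Fan and Shin (2025) extend the model to general metrics, and Gamlath et al. (2022) study related models of label noise. The lower bounds of Ergun et al. (2022) and Fan and Shin (2025) concern how many labels must be queried. Ours hold when all labels are given.

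The trimmed mean is a classical robust estimator. In distributed learning, Allouah et al. (2023) bound its error in terms of the variance of the uncorrupted points. Lemma 3 is a bound of this type with the sharp constant. They also prove a lower bound with coefficient $\alpha/(1-2\alpha)$ for that estimation problem, which is an analogue of Theorem 13.

Several other ingredients have precedents. Approximating a mean by sampled data points, as in Lemma 7, goes back to Inaba et al. (1994). The inequality behind Lemma 9 is an instance of the feasibility condition for reduced-form auctions introduced by Border (1991), and we prove what we need directly. Our hardness reduction encodes edges as in Awasthi et al. (2015). It also uses a variant of the equivalence between vertex and edge bipartization in cubic graphs (Choi et al., 1989).

## 2 $k$-Means in Linear Time

> **Algorithm 1: Trimmed means**
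>
> **Input:** a predicted partition $P=P_1\cup\dots\cup P_k$ and the error rate $\alpha<1/2$.
>
> 1. For each $i\in[k]$ and $j\in[d]$, take the $j$-th coordinates of the points of $P_i$. Discard the $\lfloor\alpha|P_i|\rfloor$ largest and the $\lfloor\alpha|P_i|\rfloor$ smallest, and let $a_{i,j}$ be the average of the rest.
> 2. Return $a_1,\dots,a_k$, where $a_i=(a_{i,j})_{j\in[d]}$.

We start by fixing notation. By (1), $P_i$ is empty exactly when $P_i^*$ is, so we may discard such labels.

**Definition 1.**

1. The mean of a set $X$ is $\overline X$. We put $\mathrm{OPT}_i=\operatorname{cost}(P_i^*,\overline{P_i^*})$, so that $\sum_i\mathrm{OPT}_i=\mathrm{OPT}$.
2. We put $m_i=|P_i|$, $m_i^*=|P_i^*|$ and $\mu_i=\max(m_i,m_i^*)$.
3. The true positives are $Q_i=P_i^*\cap P_i$ and the false negatives are $R_i=P_i^*\setminus P_i$.
4. For $S\subseteq P$ we put $D_i(S)=\sum_{p\in S}(p-a_i)$. We abbreviate $D_i^*=D_i(P_i^*)$ and $K_i=\operatorname{cost}(P_i^*,a_i)$.

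We use a weighted form of the standard identity for the $1$-means cost (Inaba et al., 1994). It follows by expanding the square.

**Lemma 2.** *Let $a\in\mathbb R^d$ and $N>0$. Let $q_p\ge0$ be weights with $\sum_pq_p\le N$, and put $D=\sum_pq_p(p-a)$. Then*
$$\sum_pq_p\Big\|p-a-\frac DN\Big\|^2\le\sum_pq_p\|p-a\|^2-\frac{\|D\|^2}{N},$$
*with equality if $\sum_pq_p=N$.*

In particular,
$$\mathrm{OPT}_i=K_i-\|D_i^*\|^2/m_i^* ,\tag{2}$$
so our task is to bound $D_i^*$. All omitted proofs are in the appendix.

Consider the true positives first. In any coordinate, once their $\lfloor\alpha m_i\rfloor$ largest values are removed, the remaining values have average at most the trimmed mean. So Cauchy–Schwarz only needs to be applied to $\lfloor\alpha m_i\rfloor$ terms.

**Lemma 3.** $\|D_i(Q_i)\|^2\le\alpha m_i\operatorname{cost}(Q_i,a_i)$.

The false negatives add $|R_i|$ further terms. Substituting into (2) gives a bound for the whole cluster.

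**Lemma 4.** $K_i\le\dfrac{m_i^*}{(1-2\alpha)\mu_i}\,\mathrm{OPT}_i$.

**Theorem 5.** *Given a predictor with error rate $\alpha<1/2$, Algorithm 1 deterministically computes a $\frac1{1-2\alpha}$-approximation in $O(md)$ time.*

*Proof.* By Lemma 4, the cost is at most $\sum_iK_i\le\mathrm{OPT}/(1-2\alpha)$. Each $a_{i,j}$ takes $O(m_i)$ time using deterministic selection (Blum et al., 1973). ∎

**Corollary 6.** *For $\alpha\le1/7$, the cost of Algorithm 1 is at most $(1+2.8\alpha)\mathrm{OPT}$.*

## 3 $k$-Means by LP Rounding

By (2), we would reach $\mathrm{OPT}$ by moving each $a_i$ by $D_i^*/m_i^*$. Our second algorithm recovers part of this gain. It lists candidates for each $D_i^*$ and chooses among them with a linear program.

Fix $\alpha\in(0,1/2)$ and $\epsilon\in(0,1]$. Put $N_i=m_i/(1-\alpha)$. By (1), $m_i\le\mu_i\le N_i$. The candidates for label $i$ are
$$W_i=\{0\}\cup\{2\alpha\mu(p-a_i):\ p\in P,\ \mu\in\mathbb Z,\ m_i\le\mu\le N_i\}.$$
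The rounding uses a random step length. Let
$$L=\lceil\epsilon^{-1/2}\rceil,\qquad T=\Big\{\frac{2\ell-1}{2L}:\ell\in[L]\Big\},\qquad\theta=\frac1L\sum_{t\in T}t^2=\frac13-\frac1{12L^2}.$$

In the linear program, $y_{i,w}$ indicates that label $i$ selects the candidate $w\in W_i$. The variable $x_{p,i,w}$ indicates that, in addition, $p$ is assigned to $i$.
$$\begin{aligned}
\text{minimize}\quad&\sum_{i\in[k]}\sum_{w\in W_i}\Big[\sum_{p\in P}x_{p,i,w}\Big(\|p-a_i\|^2-\frac{2\theta}{N_i}\langle w,p-a_i\rangle\Big)+\frac{\theta}{N_i}\|w\|^2y_{i,w}\Big]\\
\text{subject to}\quad&\sum_{w}y_{i,w}=1\quad\forall i,\qquad\qquad\sum_{i,w}x_{p,i,w}=1\quad\forall p,\\
&0\le x_{p,i,w}\le y_{i,w}\quad\forall p,i,w,\qquad\sum_px_{p,i,w}\le N_iy_{i,w}\quad\forall i,w.
\end{aligned}\tag{LP}$$

> **Algorithm 2: Joint correction of the trimmed means**
>
> **Input:** a predicted partition $P=P_1\cup\dots\cup P_k$ and parameters $\alpha,\epsilon$.
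>
> 1. Compute $a_1,\dots,a_k$ by Algorithm 1.
> 2. Find an optimal solution $(x,y)$ of (LP), and put $x_{p,i}=\sum_wx_{p,i,w}$.
> 3. Define random centers as follows, independently for each $i\in[k]$.
>    - Draw $w_i\in W_i$ with probabilities $y_{i,w}$. Independently draw $t_i$ uniformly from $T$.
>    - For $p\in P$, put $X_{p,i}=x_{p,i,w_i}/y_{i,w_i}$ and $q_{p,i}=(1-t_i)x_{p,i}+t_iX_{p,i}$.
>    - Put $c_i=a_i+\frac1{N_i}\sum_pq_{p,i}(p-a_i)$.
> 4. For $i=1,\dots,k$ in turn, fix $(w_i,t_i)$ to minimize the conditional expectation of $\operatorname{cost}(P,\{c_1,\dots,c_k\})$.
> 5. Return $c_1,\dots,c_k$.

The analysis has two parts: we bound the value of (LP), and then show that the rounding loses nothing against that value.

In general $W_i$ need not contain a good approximation of $D_i^*$. However, Lemma 4 is close to tight only when the false negatives are concentrated near one point, and then a random false negative reveals $D_i^*$. The next lemma quantifies this trade-off.

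**Lemma 7.** *For every $i\in[k]$, some $w\in W_i$ satisfies*
$$2\langle w,D_i^*\rangle-\|w\|^2\ge3\|D_i^*\|^2-4\alpha\mu_iK_i .$$

These candidates and the optimal partition form a feasible solution of (LP), which gives the following bound.

**Lemma 8.** *The value of (LP) is at most $\dfrac{1-2\theta\alpha(1-\alpha)}{1-2\alpha}\,\mathrm{OPT}$.*

We turn to the rounding. Label $i$ places its center as if it were serving a fraction $q_{p,i}$ of each point $p$. Since the labels act independently, $\sum_iq_{p,i}$ can be well below $1$. The key fact is that, when the step lengths are spread uniformly, these weights still pay for the nearest center in expectation.

**Lemma 9.** *Let $(X_i,t_i,\Delta_i)$, $i\in[k]$, be independent random triples. Suppose that $X_i\in[0,1]$, that $t_i$ is uniform on $T$ and independent of $X_i$, and that $\Delta_i\ge0$. Suppose also that the means $x_i=\mathbb EX_i$ sum to $1$. Then, with $q_i=(1-t_i)x_i+t_iX_i$,*
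$$\mathbb E\min_i\Delta_i\le\sum_i\mathbb E[q_i\Delta_i].$$

This lets us analyze each label separately using Lemma 2.

**Lemma 10.** *The expected cost of the random centers in Step 3 is at most the value of (LP).*

We can now prove the main theorem. For the running time we assume, as usual, that the input is rational.

**Theorem 11.** *Given a predictor with error rate $\alpha\in(0,1/2)$ and $\epsilon\in(0,1]$, Algorithm 2 deterministically computes centers $C$ with*
$$\operatorname{cost}(P,C)\le\Big(1+\frac{(4+2\alpha+\epsilon)\alpha}{3(1-2\alpha)}\Big)\mathrm{OPT},$$
*in time polynomial in the input size and $1/\epsilon$.*

*Proof.* Step 4 never increases the conditional expectation of the cost. By Lemmas 8 and 10, the approximation factor is therefore at most
$$\frac{1-2\theta\alpha(1-\alpha)}{1-2\alpha}=1+\frac{2\alpha\,(1-\theta(1-\alpha))}{1-2\alpha}.$$
The stated bound follows from $1-\theta(1-\alpha)\le\frac{2+\alpha}3+\frac\epsilon{12}$.

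Since $N_i<2m_i$, we have $\sum_i|W_i|\le k+m^2$. Thus (LP) has $O(m^3)$ variables and constraints and can be solved in polynomial time.

Each $c_i$ takes at most $L|W_i|$ values, and the centers remain independent when some of them are fixed. Each expectation in Step 4 therefore equals
$$\sum_{p\in P}\int_0^\infty\prod_{i\in[k]}\Pr\big(\|p-c_i\|^2>u\big)\,du .$$
The integrands are step functions with polynomially many steps, so this can be evaluated exactly in polynomial time. ∎

**Corollary 12.** *For $0<\alpha\le1/7$, the cost of Algorithm 2 is at most $(1+(2+\epsilon)\alpha)\mathrm{OPT}$.*

The guarantee of Theorem 11 can also be obtained without knowing $\alpha$. The smallest valid error rate is a fraction with denominator at most $m$. We can try all such fractions below $1/2$, using Algorithm 1 for the value $0$, and keep the cheapest output.

## 4 Lower Bounds

Call a possibly randomized algorithm *cluster-wise* if the distribution of its $i$-th center depends only on $P_i$ and the parameters $i,k,d,\alpha$. Algorithm 1 is optimal in this class.

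**Theorem 13.** *For every $\alpha\in(0,1/2)$, no cluster-wise algorithm has expected approximation factor below $\frac1{1-2\alpha}$, even for $k=2$ and $d=1$.*

The same barrier applies to every algorithm if each optimal cluster must be served by the center with its own label.

**Theorem 14.** *For every rational $\alpha\in(0,1/2)$ and every $k\ge2$, there is a labelled instance in the plane with the following property. For all centers $c_1,\dots,c_k$, some optimal partition satisfying (1) has*
$$\sum_i\operatorname{cost}(P_i^*,c_i)\ge\Big(1+\frac{2\alpha}{1-2\alpha}\cos^2\frac{\pi}{2k}\Big)\mathrm{OPT}.$$

Finally, a loss linear in $\alpha$ is unavoidable in polynomial time.

**Theorem 15.** *Suppose $\mathrm P\ne\mathrm{NP}$. There is an absolute constant $c_0>0$ such that, for every fixed $\alpha\in(0,1/2)$, no polynomial-time algorithm achieves the factor $1+c_0\alpha$ given a predictor with error rate $\alpha$.*

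## 5 Appendix

### 5.1 Missing proofs for the linear-time algorithm

**Proof of Lemma 3.** Put $n=m_i$, $r=\lfloor\alpha n\rfloor$ and $q=|Q_i|$. The integer $n-q$ is at most $\alpha n$, so $q\ge n-r>r$.

Fix a coordinate $j$. Let $z_1\ge\dots\ge z_n$ be the values $p_j-a_{i,j}$ for $p\in P_i$, and let $v_1\ge\dots\ge v_q$ be those for $p\in Q_i$. Since $Q_i\subseteq P_i$, we have $v_\ell\le z_\ell$ for all $\ell\le q$.

By the definition of $a_{i,j}$, we have $\sum_{\ell=r+1}^{n-r}z_\ell=0$. Hence $z_\ell\le0$ for $\ell\ge n-r$, and
$$\sum_{\ell=r+1}^qv_\ell\le\sum_{\ell=r+1}^qz_\ell\le0 .$$
It follows that
$$\sum_{\ell=1}^qv_\ell\le\sum_{\ell=1}^rv_\ell\le\Big(r\sum_{\ell=1}^qv_\ell^2\Big)^{1/2}.$$
The same argument applies to the negated values, so $(\sum_\ell v_\ell)^2\le r\sum_\ell v_\ell^2$. Summing over $j$ proves the lemma. ∎

**Proof of Lemma 4.** By Lemma 3 and Cauchy–Schwarz,
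$$\|D_i^*\|\le\sqrt{\alpha m_i\operatorname{cost}(Q_i,a_i)}+\sqrt{|R_i|\operatorname{cost}(R_i,a_i)}\le\sqrt{(\alpha m_i+|R_i|)K_i}.$$
By (1), $|R_i|\le m_i^*-(1-\alpha)\mu_i$, so $\alpha m_i+|R_i|\le m_i^*-(1-2\alpha)\mu_i$. Now (2) gives
$$\mathrm{OPT}_i\ge K_i-\frac{m_i^*-(1-2\alpha)\mu_i}{m_i^*}K_i=\frac{(1-2\alpha)\mu_i}{m_i^*}K_i .\qquad∎$$

### 5.2 Missing proofs for LP rounding

**Proof of Lemma 7.** Put $h=\alpha\mu_i$. By (1), $|R_i|\le h$. Define a random $w\in W_i$ by taking $w=2h(p-a_i)$ with probability $1/h$ for each $p\in R_i$, and $w=0$ with the remaining probability. Then
$$\begin{aligned}
\mathbb E\big[2\langle w,D_i^*\rangle-\|w\|^2\big]
&=4\langle D_i(R_i),D_i^*\rangle-4h\operatorname{cost}(R_i,a_i)\\
&=4\|D_i^*\|^2-4\langle D_i(Q_i),D_i^*\rangle+4h\operatorname{cost}(Q_i,a_i)-4hK_i\\
&\ge3\|D_i^*\|^2+\|D_i^*-2D_i(Q_i)\|^2-4hK_i .
\end{aligned}$$
The inequality uses $h\operatorname{cost}(Q_i,a_i)\ge\|D_i(Q_i)\|^2$, which follows from Lemma 3. Some outcome $w$ is at least as good as the expectation. ∎

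**Proof of Lemma 8.** For each $i$, take $w$ from Lemma 7. Set $y_{i,w}=1$ and $x_{p,i,w}=1$ for $p\in P_i^*$, and set all other variables to $0$. This is feasible because $m_i^*\le N_i$. Label $i$ contributes
$$F_i=K_i-\frac\theta{N_i}\big(2\langle w,D_i^*\rangle-\|w\|^2\big)$$
to the objective.

Put $s=m_i^*/\mu_i\le1$ and $\kappa=\theta\mu_i/N_i$, so that $\theta(1-\alpha)\le\kappa\le1/3$. By (2), $\|D_i^*\|^2=m_i^*(K_i-\mathrm{OPT}_i)$. Lemma 7 therefore gives
$$F_i\le(1+4\alpha\kappa-3\kappa s)K_i+3\kappa s\,\mathrm{OPT}_i .$$
The coefficient of $K_i$ is nonnegative, so Lemma 4 yields
$$F_i\le\frac{s\,\big(1-2\alpha\kappa+3\kappa(1-s)\big)}{1-2\alpha}\mathrm{OPT}_i=\frac{1-2\alpha\kappa-(1-s)(1-2\alpha\kappa-3\kappa s)}{1-2\alpha}\mathrm{OPT}_i .$$

We claim that $(1-s)(1-2\alpha\kappa-3\kappa s)\ge0$. This is clear if $s=1$. If $s<1$, then $\mu_i=m_i$ and $\kappa\le(1-\alpha)/3$, so
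$$2\alpha\kappa+3\kappa s\le(1-\alpha)(1+2\alpha/3)\le1 .$$
Hence $F_i\le\frac{1-2\alpha\kappa}{1-2\alpha}\mathrm{OPT}_i$. Use $\kappa\ge\theta(1-\alpha)$ and sum over $i$. ∎

Lemma 9 rests on an extension of Young's inequality to several variables. We state and prove it first.

**Definition 16.** For $x\in(0,1)$, let $\lambda_x:[0,1]\to[0,1]$ be the piecewise linear function through $(0,0)$, $(1-x,x)$ and $(1,1)$. Put
$$\Lambda_x(s)=\int_0^s\lambda_x(u)\,du=\begin{cases}\dfrac{xs^2}{2(1-x)},&s\le1-x,\\[2ex]x-(1-s)+\dfrac{(1-x)(1-s)^2}{2x},&s\ge1-x.\end{cases}$$

**Lemma 17.** *If $x_1,\dots,x_k\in(0,1)$ sum to $1$ and $s_1,\dots,s_k\in[0,1]$, then $\sum_i\Lambda_{x_i}(s_i)\ge\prod_is_i$.*

*Proof.* We may assume that every $s_i$ is positive. We first show that
$$\Lambda_x(s)\ge\frac xy\,\Lambda_y(s^{y/x})\qquad\text{for }0<x\le y\le\tfrac12,\ \ 0<s\le1.\tag{3}$$
For $s=1$ both sides equal $x$. Otherwise, substituting $z=s^{1/x}$, it suffices to show that for each fixed $z\in(0,1)$ the continuous function $H(x)=\Lambda_x(z^x)/x$ is nonincreasing on $(0,1/2]$.

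The condition $z^x\le1-x$ is equivalent to $\ln z\le\ln(1-x)/x$. The right side is decreasing in $x$ and is at most $-1$. So $(0,1/2]$ splits into at most two intervals, which we treat separately.

Where $z^x\le1-x$, we have $H(x)=\frac{z^{2x}}{2(1-x)}$ and $\ln z\le-1$. Hence
$$(\ln H)'=2\ln z+\frac1{1-x}\le0 .$$

Where $z^x>1-x$, put $\xi=1-z^x$ and $b=\xi/x\in(0,1)$. Then $H=1-b+(1-x)b^2/2$. Differentiating $b$ with respect to $x$ gives
$$-b'=\frac{\xi+(1-\xi)\ln(1-\xi)}{x^2}=\frac1{x^2}\sum_{n\ge2}\frac{\xi^n}{n(n-1)}\le\frac{b^2}{2(1-xb)} .$$
Since $x\le1/2$, it follows that
$$H'=-b'\,\big(1-(1-x)b\big)-\frac{b^2}2\le\frac{b^2}2\Big(\frac{1-(1-x)b}{1-xb}-1\Big)\le0 .$$
This proves (3).

Suppose now that every $x_i$ is at most $1/2$. Since $\Lambda_{1/2}(s)=s^2/2$, inequality (3) with $y=1/2$ gives $\Lambda_{x_i}(s_i)\ge x_is_i^{1/x_i}$. The weighted AM–GM inequality finishes this case.

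Otherwise, say $x_1>1/2$, and put $y=1-x_1=\sum_{i\ge2}x_i$. The function $u\mapsto\Lambda_y(e^u)$ is convex on $(-\infty,0]$, because $\Lambda_y$ is convex and increasing. By (3) and Jensen's inequality,
$$\sum_{i\ge2}\Lambda_{x_i}(s_i)\ge\sum_{i\ge2}\frac{x_i}y\Lambda_y\big(s_i^{y/x_i}\big)\ge\Lambda_y(s'),\qquad\text{where }s'=\prod_{i\ge2}s_i .$$
The functions $\lambda_{x_1}$ and $\lambda_y$ are inverse to each other. Young's inequality therefore gives $\Lambda_{x_1}(s_1)+\Lambda_y(s')\ge s_1s'$. ∎

**Proof of Lemma 9.** If some $x_i=1$, then $q_i=1$ and the claim is immediate. An index with $x_i=0$ has $q_i=0$, and removing it cannot decrease the left side. So assume that all $x_i\in(0,1)$.

We claim that every event $B$ satisfies
$$\mathbb E[q_i\mathbf 1_B]\ge\Lambda_{x_i}(\Pr B).\tag{4}$$
Put $s=\Pr B$ and $v=\lambda_{x_i}(s)$. Pointwise, $q_i\mathbf 1_B\ge v\mathbf 1_B-(v-q_i)_+$, so
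$$\mathbb E[q_i\mathbf 1_B]\ge vs-\mathbb E(v-q_i)_+ .$$

The function $(X,t)\mapsto(v-(1-t)x_i-tX)_+$ is convex in each argument separately. Its expectation therefore does not decrease under the following two replacements, in which the arguments stay independent. First replace $X_i$ by a Bernoulli variable with mean $x_i$. Then replace $t_i$ by a uniform variable on $[0,1]$. The second step is Jensen's inequality on each of the $L$ equal subintervals whose midpoints form $T$.

After these replacements, $q_i$ is uniform on $[0,x_i]$ with probability $1-x_i$, and uniform on $[x_i,1]$ with probability $x_i$. This is the distribution of $\lambda_{x_i}(U)$ for $U$ uniform on $[0,1]$. Hence, for the original $q_i$,
$$\mathbb E(v-q_i)_+\le\int_0^1\big(v-\lambda_{x_i}(u)\big)_+\,du=vs-\Lambda_{x_i}(s),$$
which proves (4).

By independence, Lemma 17 and (4), every $u\ge0$ satisfies
$$\Pr\big(\min_i\Delta_i>u\big)=\prod_i\Pr(\Delta_i>u)\le\sum_i\mathbb E\big[q_i\mathbf 1_{\{\Delta_i>u\}}\big].$$
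Integrating over $u$ completes the proof. ∎

**Proof of Lemma 10.** Fix $p\in P$. The constraints of (LP) give $X_{p,i}\in[0,1]$, $\mathbb EX_{p,i}=x_{p,i}$ and $\sum_ix_{p,i}=1$. The triple $(X_{p,i},t_i,\|p-c_i\|^2)$ is a function of $(w_i,t_i)$, and $X_{p,i}$ depends only on $w_i$. So Lemma 9 applies, and summing over $p$ gives
$$\mathbb E\operatorname{cost}(P,\{c_1,\dots,c_k\})\le\sum_i\mathbb E\sum_pq_{p,i}\|p-c_i\|^2 .\tag{5}$$

Fix $i$ and put $Z=\sum_pX_{p,i}(p-a_i)$. Then
$$\sum_pq_{p,i}(p-a_i)=\mathbb EZ+t_i(Z-\mathbb EZ).$$
Since $t_i$ is independent of $Z$ and $\mathbb Et_i^2=\theta$, the expected squared norm of this vector is
$$\|\mathbb EZ\|^2+\theta\,\mathbb E\|Z-\mathbb EZ\|^2\ \ge\ \theta\,\mathbb E\|Z\|^2\ \ge\ \theta\,\mathbb E\big[2\langle w_i,Z\rangle-\|w_i\|^2\big].$$

The last constraint of (LP) gives $\sum_pX_{p,i}\le N_i$ and $\sum_px_{p,i}\le N_i$, and hence $\sum_pq_{p,i}\le N_i$. We also have $\mathbb Eq_{p,i}=x_{p,i}$. Lemma 2 now yields
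$$\mathbb E\sum_pq_{p,i}\|p-c_i\|^2\le\sum_px_{p,i}\|p-a_i\|^2-\frac\theta{N_i}\mathbb E\big[2\langle w_i,Z\rangle-\|w_i\|^2\big].$$
Here $\mathbb E\langle w_i,Z\rangle=\sum_{w,p}x_{p,i,w}\langle w,p-a_i\rangle$ and $\mathbb E\|w_i\|^2=\sum_wy_{i,w}\|w\|^2$. The right side is thus exactly the contribution of label $i$ to the objective of (LP). Substituting into (5) proves the lemma. ∎

### 5.3 Missing proofs for the lower bounds

The first two constructions use rational masses, which become multiplicities after multiplying by a common denominator. Throughout, we use the fact that some optimal partition assigns points to their nearest centers and keeps coincident points together.

**Proof of Theorem 13.** We may build the instances for a rational error rate arbitrarily close to $\alpha$ from below, so assume that $\alpha$ is rational. Let $P_1$ have masses $\alpha$, $1-2\alpha$, $\alpha$ at the points $-1$, $0$, $1$. This fixes the distribution of $c_1$. Choose an arbitrarily small $\eta>0$ with $\Pr(|c_1|=1+\eta)=0$.

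For $\sigma\in\{-1,1\}$ and an integer $M\ge1$, let $P_2$ have mass $\alpha$ at $\sigma$ and mass $M$ at the *heavy point* $-\sigma(1+\eta)$. Let $P_1^*$ consist of all the mass at $0$ and $\sigma$, and let $P_2^*$ be the rest. This partition satisfies (1) and costs at most $2\alpha(1-2\alpha)+\alpha\eta^2$.

To check that it is optimal, we compare it with the other two splits of the four locations into intervals.

- One split has a cluster consisting of all the mass at $-1$, $0$ and $1$. Its cost exceeds $2\alpha(1-2\alpha)$ by a positive amount depending only on $\alpha$.
- The other has a cluster containing both $0$ and the heavy point. Its cost is at least $\frac{1-2\alpha}{2-2\alpha}>2\alpha(1-2\alpha)$.

So for small $\eta$, the partition $(P_1^*,P_2^*)$ is optimal for all $M\ge1$.

Let $f_{\sigma,M}(c_1)=\min_{c_2}\operatorname{cost}(P,\{c_1,c_2\})$. For fixed $c_1$ this is nondecreasing and bounded in $M$. If $|c_1|\ne1+\eta$, the minimizing $c_2$ must therefore tend to the heavy point as $M\to\infty$. The heavy point is at distance more than $2$ from $\sigma$, where there is mass $2\alpha$. Hence
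$$\lim_{M\to\infty}f_{\sigma,M}(c_1)\ge2\alpha\min\big((\sigma-c_1)^2,4\big).$$

For every real $c_1$, the average of the right side over $\sigma=\pm1$ is at least $2\alpha$. By monotone convergence, for one choice of $\sigma$ the expected cost of the algorithm is at least $2\alpha-o(1)$ as $M\to\infty$. Dividing by $\mathrm{OPT}\le2\alpha(1-2\alpha)+\alpha\eta^2$ and letting $\eta\to0$ proves the theorem. ∎

**Proof of Theorem 14.** Let $v_1,\dots,v_{2k}$ be the vertices of a regular $2k$-gon with unit sides, indexed cyclically. Place mass $\beta=1-2\alpha$ on each even vertex and mass $\gamma=2\alpha$ on each odd vertex. Let $P_i$ consist of the mass at $v_{2i}$ and half the mass at each of its two neighbors.

For each sign, let $P_i^\pm$ consist of all the mass at $v_{2i}$ and $v_{2i\pm1}$. Both partitions $(P_i^+)_i$ and $(P_i^-)_i$ satisfy (1), and both cost $k\beta\gamma$.

We show that they are optimal. Any two distinct vertices have squared distance at least $1$, and at least $2$ if they have the same parity. Consider a nonempty cluster with $a$ even and $b$ odd vertices. Writing its cost in terms of pairwise distances and using $\beta+\gamma=1$, the cost is at least
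$$\frac{ab\beta\gamma+a(a-1)\beta^2+b(b-1)\gamma^2}{a\beta+b\gamma}\ge\beta\gamma\,\frac{ab+a(a-1)\beta+b(b-1)\gamma}{a\beta+b\gamma}=\beta\gamma(a+b-1).$$
Summing over at most $k$ clusters gives $\mathrm{OPT}\ge k\beta\gamma$.

The clusters $P_i^+$ and $P_i^-$ have mass $1$, and their means are at distance $2\gamma\cos\frac\pi{2k}$. So every $c_i$ satisfies
$$\tfrac12\big(\operatorname{cost}(P_i^+,c_i)+\operatorname{cost}(P_i^-,c_i)\big)\ge\beta\gamma+\gamma^2\cos^2\frac\pi{2k}.$$
Sum over $i$ and take the worse of the two partitions. ∎

**Proof of Theorem 15.** Maximum cut is APX-complete on $3$-regular graphs (Alimonti and Kann, 2000). Hence, if $\mathrm P\ne\mathrm{NP}$, there is $\eta\in(0,1/2]$ such that it has no polynomial-time $(1-\eta)$-approximation. Put $c_0=\eta^2/24$ and $M=\lceil2/(\eta\alpha)\rceil$. Then
$$M\ge4/\eta\ge8\qquad\text{and}\qquad4\le\alpha M\le3/\eta .$$

*The instance.* Given a $3$-regular graph $(V,E)$, let $k=d=|V|$, and let $(e_u)_{u\in V}$ be the standard basis. The data set has $M$ copies of $2e_u$ for each vertex $u$, and one point $e_u+e_v$ for each edge $uv$.

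An orientation of the graph defines a partition, in which cluster $u$ consists of the copies of $2e_u$ and the edges directed into $u$. The predictor is the partition given by an arbitrary orientation. Since $M\ge(1-\alpha)(M+3)$, it satisfies (1) with respect to the partition given by any orientation.

*Reduction to orientations.* Take any $k$ centers and assign points to their nearest centers, keeping coincident points together. Consider a nonempty cluster containing the copies of a set $B$ of $b$ vertices, together with $s$ edges, of which $\delta_u$ meet the vertex $u$. Its cost about its mean is
$$4Mb+2s-\frac{4M^2b+4M\sum_{u\in B}\delta_u+\sum_{u\in V}\delta_u^2}{Mb+s}.$$
Here $\delta_u\le3$ and $\sum_u\delta_u^2\le6s$. Put $\phi(j)=\frac{j^2+j}{M+j}$. There are three cases.

- If $b=0$, the cost is at least $2s-6$. This also holds for an empty cluster.
- If $b\ge2$, the cost is at least $2s+4M(b-1)-12\ge2s+6(b-1)$.
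- If $B=\{u\}$ and $j=\delta_u$, the cost equals $2s+\frac{4M(s-j)-\sum_v\delta_v^2}{M+s}$. Each edge that misses $u$ increases $\sum_v\delta_v^2$ by at most $10$, so $\sum_v\delta_v^2\le j^2+j+10(s-j)$. The cost is thus at least $2s-\phi(j)$, with equality if $s=j$.

The numbers $b-1$ sum to zero over the $k$ clusters. So the total cost is at least $2|E|-\sum\phi(j)$, where the sum is over the clusters with $b=1$.

In each such cluster, direct its $j$ edges at $u$ into $u$. Direct all remaining edges arbitrarily. If the resulting in-degrees are $j_u$, this orientation costs $2|E|-\sum_u\phi(j_u)$. Since $\phi$ is nonnegative and increasing, that is at most the cost of the given centers. In particular, some orientation is optimal, the predictor has error rate $\alpha$, and $\mathrm{OPT}\le2|E|$.

*Orientations and cuts.* Put $\psi(j)=\frac{4j}{M+3}-\phi(j)$. An orientation costs $2|E|-\frac{4|E|}{M+3}+\sum_u\psi(j_u)$. Direct computation, with $M\ge8$, gives
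$$\psi(0)=\psi(3)=0,\qquad\psi(2)=\frac{2(M-1)}{(M+2)(M+3)}\ge\frac1M,\qquad\psi(1)=\frac{M+2}{M+1}\,\psi(2).$$
Call a vertex *mixed* if its in-degree is $1$ or $2$. Let $\beta$ be the number of edges left uncut by a maximum cut.

Some orientation has at most $\beta$ mixed vertices. Indeed, direct the edges of a maximum cut from left to right, and the others arbitrarily. A mixed vertex is then either the head of an uncut edge on the left or the tail of an uncut edge on the right.

Conversely, an orientation with $\tau$ mixed vertices yields a cut that leaves at most $\tau$ edges uncut. Put the sources on the left and the sinks on the right, and then place the mixed vertices one at a time. Each has at most three placed neighbors, so it can be placed creating at most one uncut edge.

*Conclusion.* From a $(1+c_0\alpha)$-approximation we obtain, in polynomial time, an orientation whose number $\tau$ of mixed vertices satisfies
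$$\tau\psi(2)\le\beta\psi(1)+2c_0\alpha|E| .$$
Hence
$$\tau\le\beta+\frac{|E|}{M+1}+2c_0\alpha M|E|\le\beta+\frac{\eta|E|}2 .$$
A maximum cut has at least $|E|/2$ edges, so the resulting cut is a $(1-\eta)$-approximation. This contradicts the choice of $\eta$. ∎
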